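# Matching lower bounds for the DFS and dynamic trees versions of the pseudoflow algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hochbaum and Orlin gave two implementations of the highest label pseudoflow algorithm: the DFS algorithm, with running time $O(n^3)$, and the dynamic trees (DT) algorithm, with running time $O(nm\log(n^2/m))$. We prove matching lower bounds for these algorithms as they specified them, with the order of the arc lists taken as part of the input. The DFS algorithm performs $\Omega(n^3)$ pushes on neutral arcs in networks with at most $4n$ arcs. Hence the $O(n^2\sqrt m)$ bound for highest label push-relabel does not extend to it. The DT algorithm takes $\Omega(nm\log(n^2/m))$ time in the worst case whenever $m$ exceeds a suitable constant times $n$. This second bound does not depend on the data structure. It holds for every program that finds the same merger arcs phase by phase, handles capacities by arithmetic and comparisons, and keeps $O(n\log n+m)$ bits of discrete data besides any number of real variables.

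**Keywords:** Maximum flow, pseudoflow algorithm, worst-case example, dynamic trees, time-space tradeoff.

## 1 Introduction

In the *maximum preflow* problem we are given a capacitated directed graph with $n$ nodes and $m$ arcs, a sink, and nonnegative supplies at the other nodes. The goal is to bring as much of the supply as possible to the sink. The problem is the main step in computing a maximum flow or a minimum cut.

Goldberg and Tarjan [7] showed that the push-relabel method solves it in $O(n^3)$ time, and in $O(nm\log(n^2/m))$ time with the dynamic trees of Sleator and Tarjan [11]. The first bound was later improved. Cheriyan and Maheshwari [4] proved that the highest label rule takes $O(n^2\sqrt m)$ time and that this is tight. A shorter proof of their upper bound is in [5].

The pseudoflow algorithm of Hochbaum [8] also uses distance labels. It differs in that it maintains a forest and can push flow on *neutral* arcs, which are forest arcs whose ends have equal labels. Its highest label version did very well in the experiments of Chandran and Hochbaum [2]. Hochbaum and Orlin [9] gave two implementations of this version, the *DFS algorithm* and the *DT algorithm*, with the same two bounds as in [7]. They also conjectured that neutral arcs contribute to the speed of the algorithm in practice.

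Two questions follow from this history. Is the DFS algorithm, like highest label push-relabel, faster than $n^3$ on sparse networks? Can a better analysis or data structure remove the logarithm from the DT algorithm? We prove the following.

1. The DFS algorithm makes $\Omega(n^3)$ pushes on neutral arcs in networks with at most $4n$ arcs and integer data of size $O(n)$. Highest label push-relabel solves these networks in $O(n^{2.5})$ time.
2. A comparison-based program that follows the same phases with $S$ bits of discrete memory needs $\Omega(n(\gamma m\log(n^2/m)-S-2))$ comparisons. Here $\gamma>0$ is a constant and $4n\le m\le n^2/63$. Consequently the bound for the DT algorithm is tight for $m\ge Cn$, where $C$ is a constant.

Both results concern the algorithms as specified in [9]. Arcs are scanned in an order supplied with the input, a forest arc is deleted as soon as it is saturated, and there is no global relabeling. The problem itself can be solved in $O(nm)$ time [10], and in almost linear time for polynomially bounded integer data [3].

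Our construction borrows from earlier examples. Moving flow back and forth across a complete bipartite graph goes back to Zadeh [12] and Galil [6]. Repeatedly lifting excess and releasing it into many parallel paths follows the approach of Cheriyan and Maheshwari [4]. Cutting a computation into segments and counting memory states is the standard method for time-space tradeoffs [1]. The new ingredients are a neutral path that releases and collects excess while the forest rebuilds itself periodically, and a layered network that encodes $\Theta(m\log(n^2/m))$ bits in the order of the mergers of every period.

Section 2 recalls how a phase works. Section 3 describes a family of networks and determines the execution on it. Sections 4 and 5 obtain the two lower bounds from two choices of the parameters. The Appendix shows how the algorithm enters the periodic regime from its usual initialization.

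## 2 Definitions and preliminaries

The network has a sink $t$, supplies $b(v)$, and no parallel or anti-parallel arcs. We write $e(v)$ for the excess of $v$, $d(v)$ for its label, and $r(v,w)$ for residual capacity. We speak of an *edge* when the orientation of an arc is immaterial. The residual capacities of an edge in its two directions sum to its capacity. Each node has a fixed ordered list of its edges. Logarithms are to base 2.

A node $v\ne t$ is *active* if $e(v)>0$ and $d(v)<n$. An arc $(v,w)$ is *admissible* if $r(v,w)>0$ and $d(v)=d(w)+1$. The algorithm maintains a rooted forest $T$, whose components are called *branches*. Between phases only roots have excess. Initially the flow is zero, $T$ has no edges, $d(t)=0$, and every other label is 1.

Let $d$ be the highest label of an active node. *Phase $d$* of the algorithms in [9] has two parts.

**PushDown.** Every active root $v$ of label $d$ takes its admissible arcs $(v,w)$ in list order and pushes $\min\{e(v),r(v,w)\}$ on each. Such a push is a *merger*, and its arc is a *merger arc*.

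- If $r(v,w)<e(v)$, the arc is saturated, it stays out of $T$, and the scan continues.
- If $r(v,w)>e(v)$, then $v$ becomes a child of $w$ and its scan stops. We say that $v$ *merges into* $w$.
- If $v$ exhausts its list with excess left, a depth-first search enters its children of label $d$. If there are no such children, $v$ is simply relabeled to $d+1$.

**FinalPush.** Excess at nonroot nodes is pushed along $T$ toward the roots, with children handled before parents. A forest arc that becomes saturated is deleted from $T$, even if no excess is left behind.

A phase is *plain* if no merger has $r(v,w)=e(v)$, and no root that exhausts its list has a child of its own label. All phases that we analyze are plain. Thus the description above determines them completely, and the details of the depth-first search play no role.

The order in which a plain phase handles its roots does not matter, since they send flow only to nodes of label $d-1$. The DFS and DT algorithms make the same mergers in plain phases.

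## 3 A family of networks with a periodic execution

The parameters are integers $D\ge2$, $B\ge3$, $\lambda\ge1$ and $Q\ge0$, together with an array
$$\theta(p,g,c)\in\{0,\dots,B-2\},\qquad 1\le p\le\lambda,\quad 1\le g\le Q,\quad 1\le c\le D-1 .$$
Put $N=DB$, $H=2Q+1$ and $W=N\lambda$.

The *core* of the network consists of a path, called the chain, and two copies of a gadget called a hill. A large excess walks along the chain. At each step it sends a small amount over one hill, and this amount re-enters the chain at its rear end. When the walk is over, the other hill is reset and the walk is repeated in the opposite direction.

### 3.1 Slopes

A *slope* consists of layers $1,\dots,h$ of nodes above a single node, its *foot*. The foot is not counted among the nodes of the slope. Edges join the foot to layer 1 and join consecutive layers. In addition, *crest edges* of capacity 1 join layer $h$ to nodes of other slopes. An edge at a node is a *down edge* if it leads toward the foot, and an *up edge* otherwise.

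Every edge $f$ has a positive integer $\mathrm{load}(f)$, and crest edges have load 1. At each node of the slope, the down edges and the up edges have the same total load.

Each node lists its up edges before its down edges. Its first down edge is its *anchor*. The anchors form a tree rooted at the foot. If $f$ is the anchor of $v$, let $\sigma(f)$ be the number of nodes in the subtree of $v$. For other edges let $\sigma(f)=0$. The capacity of $f$ is $\mathrm{load}(f)+\sigma(f)$. Therefore, at every node of the slope,
$$\text{capacity of the down edges}=\text{capacity of the up edges}+1. \tag{1}$$

A slope is *at level $k$* if its nodes have no excess and layer $i$ has label $k+i-1$ for all $i$. We use two states, which describe the edges other than the crest edges. Crest edges will never belong to $T$.

- **Drained.** The nodes are childless roots, and the whole capacity of each edge is residual upward.
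- **Primed.** Each node is a child of the lower end of its anchor. Each edge $f$ has residual capacity $\mathrm{load}(f)$ downward and $\sigma(f)$ upward.

### 3.2 The core

An *elevator* is a slope with $H+1$ layers of one node each. All its non-crest edges have load $\lambda$. The edge at its foot thus has capacity
$$\kappa=\lambda+H+1 .$$

A *ramp* is a slope with $H$ layers. For $0\le g\le Q$, layer $2g+1$ consists of nodes $x_{1,g},\dots,x_{\lambda,g}$. The index $p$ of $x_{p,g}$ is its *lane*, and the nodes $x_{p,Q}$ are the *heads*. For $1\le g\le Q$, layer $2g$ consists of nodes $w_{g,s}$ with $3\le s\le D+2\lambda$.

Each non-crest edge of the ramp has a *window*, which is an interval in $\{1,\dots,N\}$. Its load is the size of its window. The foot is joined to each $x_{p,0}$ by an edge with window $\{1,\dots,N\}$. For each $p$ and each $g\ge1$, put
$$\beta(p,g,0)=0,\qquad \beta(p,g,D)=N,\qquad \beta(p,g,c)=cB+\theta(p,g,c)\quad(0<c<D).$$
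For $c=1,\dots,D$, *route* $(p,g,c)$ is the two-edge path $x_{p,g},\ w_{g,c+2p},\ x_{p,g-1}$. Both of its edges have window
$$\{\beta(p,g,c-1)+1,\dots,\beta(p,g,c)\}.$$
Nodes list their down edges in increasing order of $c$.

The window of route $(p,g,c)$ lies strictly between $(c-1)B$ and $(c+1)B$. Two routes through the same node $w_{g,s}$ have values of $c$ that differ by at least 2. Together with the range of $\theta$, this gives the following property.

**(W)** Every window has at least two elements. At every node, the windows of the down edges are disjoint and are listed in increasing order.

A *hill* consists of one ramp and $N$ elevators, with a crest edge between every head and the top node of every elevator. The loads balance at every node, as a slope requires. The numbers of nodes in a ramp and in a hill are, respectively,
$$\rho=\lambda(Q+1)+Q(D+2\lambda-2),\qquad \nu=N(H+1)+\rho .$$
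Put $M=2(W+\nu)$. Then $M>2\kappa$ and $M>W+\rho$.

The *chain* is the path $z_{-1},z_0,z_1,\dots,z_{N+2}$. Its first two and last two edges have capacity $M$. Its other edges have capacity $M+W$.

In the *left hill*, the ramp has foot $z_{-1}$ and elevator $j$ has foot $z_j$. The *right hill* is the mirror image of the left under $z_i\mapsto z_{N+1-i}$. Chain nodes list their slope edges before their chain edges. Orders that we have not specified are fixed arbitrarily. The graph and the lists do not depend on $\theta$.

For now we study the core by itself. Lemma 3.4 will show that the rest of the network does not interfere.

### 3.3 Going up and going down

**Lemma 3.1** *Take a slope with $h$ layers that is drained at level $k$. Saturate the edges out of its foot, leave this flow as excess in layer 1, and raise the labels of layer 1 to $k+2$. Suppose that:*

*(a) the foot has label $k+1$ and its root has label $k$, and each arc on the forest path from the foot to the root has residual capacity greater than the number of nodes of the slope;*

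*(b) every crest edge is residual away from the slope and leads to a node of label $k+h$;*

*(c) no active node outside the slope has label above $k$.*

*Then, provided $k+h+1<n$, the next $3h-2$ phases are plain. The last of them saturates all crest edges and leaves the slope primed at level $k+2$.*

**Proof:** Assume that the layers below $i$ have been raised by 2 and hang by their anchors, and that the layers above $i$ are untouched. Assume also that each node of layer $i$ has label $k+i+1$ and has received the full capacity of its down edges. This is true for $i=1$.

The next phase is phase $k+i+1$. All neighbors of layer $i$ have label $k+i$, so all edges at a node of layer $i$ are admissible. By (1), the node saturates its up edges and has one unit left. It then merges along its anchor, whose residual capacity is at least 2.

FinalPush carries these units down to the foot. Over the whole process an anchor $f$ carries back exactly $\sigma(f)$ units. Its downward residual capacity therefore never drops below $\mathrm{load}(f)$, and it stays in $T$.

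Suppose $i<h$. By (a), the returned units reach the root of the foot. The nodes of layer $i+1$ are then the only active nodes with label above $k$. They are childless roots of label $k+i$, and all their neighbors have label $k+i+1$. The next two phases relabel them to $k+i+2$, which gives the assumption for $i+1$.

For $i=h$ the up edges are the crest edges, and the resulting state is primed. ■

A *sweep* of a ramp begins when a PushDown gives one unit to every head. It ends with the first FinalPush after which the ramp has no excess.

**Lemma 3.2** *Let a ramp that is primed at level $k$ undergo $N$ sweeps. Suppose that during the sweeps no crest edge is admissible at a head, and that every active node outside the ramp has label below $k$ at the end of each phase. Then:*

*(i) every phase that starts during a sweep is plain, and no node of the ramp is relabeled;*

*(ii) in sweep $j$, one unit goes down each edge whose window contains $j$, and no flow goes down any other edge;*

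*(iii) for $1\le c<D$, the first arc of route $(p,g,c+1)$ is a merger arc exactly once, namely in sweep $\beta(p,g,c)+1$, in a phase after the one that begins this sweep;*

*(iv) after sweep $N$ the ramp is drained at level $k$.*

**Proof:** We show by induction that the following holds before sweep $j$. The downward residual capacity of an edge is the number of elements of its window that are at least $j$. The edge is in $T$ exactly when this number is positive and the edge is an anchor or has been used in an earlier sweep. For $j=1$ this is the primed state.

Follow sweep $j$ from the top layer down. A node receives a unit exactly when one of its down edges has $j$ in its window, and by (W) it receives only one. Also by (W), that edge $f$ is its first down edge with positive residual capacity, and no other down edge of the node is in $T$.

If $f\in T$, FinalPush carries the unit across $f$. Otherwise the node is an active root with label at least $k$. It is handled in a later phase, before any node outside the ramp. Its up edges are not admissible, so its first admissible edge is $f$. This edge is still unused and has residual capacity at least 2, so the node merges along it.

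In particular, the last unit of a window always crosses its edge in FinalPush. That push saturates the edge and deletes it from $T$. This completes the induction and proves (i), (ii) and (iv). The first edge of route $(p,g,c+1)$ is not an anchor, which gives (iii). ■

### 3.4 A pass

A *checkpoint at level $\ell$* is the following state of the core, or its mirror image.

- The nodes $z_{-1},z_0$ have label $\ell+1$, and each is a child of the next chain node. The nodes $z_1,\dots,z_{N+2}$ are roots of label $\ell$.
- We have $r(z_{-1},z_0)=r(z_0,z_1)=W$. Every other chain edge has its whole capacity residual from left to right.
- We have $e(z_1)=M$, and no other core node has excess.
- The hills are as in the table.

| | Elevators | Ramp | Crest edges are residual |
|---|---|---|---|
| Left hill | drained at level $\ell$ | primed at level $\ell+2$ | toward the ramp |
| Right hill | primed at level $\ell+1$ | drained at level $\ell+1$ | toward the elevators |

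**Lemma 3.3** *Let $\ell+H+2<n$. From a checkpoint at level $\ell$, a sequence of plain phases, called a pass, leads to the oppositely oriented checkpoint at level $\ell+1$. For the orientation described above, the pass has these properties.*

*(i) The left ramp undergoes $N$ sweeps as in Lemma 3.2. Sweep $j$ begins with the $\lambda$ mergers on the crest edges of left elevator $j$. There are no other mergers on the crest edges of the left hill.*

*(ii) In sweep $j$, flow is pushed on each of the $j+2$ edges from $z_{-1}$ to $z_{j+1}$, and all of them are neutral at that time.*

**Proof:** The pass has two parts.

*Part I: the walk along the chain.* In this part the right hill exchanges no flow with the chain. We first record the residual capacities of the chain. Counting from the checkpoint, let $F\le W$ be the flow delivered by the left ramp to $z_{-1}$, and let $E_i$ be the net flow from the chain into left elevators $1,\dots,i$. Let $X=E_N-F$ be the current excess in the left hill, and let $Y_i$ be the current excess at $z_{-1},\dots,z_i$. Conservation of flow gives
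$$r(z_i,z_{i+1})=\begin{cases}W-F+Y_i,& i=-1,0,\\ W-F+E_i+Y_i,&1\le i<N,\\ X+Y_i,& i=N,N+1.\end{cases}\tag{2}$$
In each case the residual capacity is at least $Y_i$, so no chain edge holds back any excess.

Next we describe a *step* at $z_i$, for $1\le i\le N+1$. It starts with $z_i$ an active root of label $\ell$ and excess at least $M-\kappa>\kappa$. The children of $z_i$ are $z_{i-1}$ and, if $i\le N$, the first node of a right elevator. They have label $\ell+1$, and no core node has label below $\ell$. Hence phase $\ell$ relabels $z_i$.

In phase $\ell+1$, the admissible edges of $z_i$ are the foot edge of left elevator $i$, if $i\le N$, and then $(z_i,z_{i+1})$. It saturates the former and sends the rest of its excess along the latter. Left elevator $\min\{i,N\}$ now holds $\kappa$ units, so by (2) the chain edge keeps residual capacity at least $\kappa$. Thus $z_i$ merges into $z_{i+1}$.

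For $1\le j\le N$, let $P_j$ be the following state.

- The nodes $z_{-1},\dots,z_j$ have label $\ell+1$, and each is a child of the next. The other chain nodes are roots of label $\ell$.
- Left elevators $1,\dots,j-1$ are primed at level $\ell+2$ and have saturated their crest edges. The left ramp has undergone $j-1$ sweeps.
- The foot edge of left elevator $j$ is saturated, and the first node of that elevator holds $\kappa$. The remaining $M-\kappa$ units are at $z_{j+1}$.
- The rest of the two hills is as at the checkpoint.

The step at $z_1$ produces $P_1$. From $P_j$, phases $\ell$ and $\ell+1$ perform the step at $z_{j+1}$. They also relabel the first node of left elevator $j$ twice, since it is childless and both its neighbors have label $\ell+1$. The only other active nodes are now $z_{j+2}$ and, if $j<N$, the first node of left elevator $j+1$. Both have label $\ell$.

Lemma 3.1 now applies to elevator $j$, with $k=\ell$ and $h=H+1$. For (a), formula (2) gives residual capacity at least $\kappa>H+1$ on both arcs from $z_j$ to $z_{j+2}$. For (b), the heads have label $\ell+H+1$. The last phase of that lemma gives one unit to each head, and so begins sweep $j$.

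The crest edges that are residual at a head lead to the tops of elevators $1,\dots,j$. These have label $\ell+H+2$, so the edges are not admissible. Every unit that reaches $z_{-1}$ goes on to the root $z_{j+2}$ in the same FinalPush. Hence all excess outside the ramp is at label $\ell$ at the end of each phase, and Lemma 3.2 applies. The nodes $z_{-1},\dots,z_{j+1}$ all have label $\ell+1$, which proves (ii).

It remains to see which chain edges leave $T$. We use (2).

- For $1\le i<N$ we have $E_i\ge\lambda$ once $(z_i,z_{i+1})$ is in $T$, so this edge stays in $T$.
- The first two edges are saturated only when all $W$ units have crossed them.
- The last two edges enter $T$ when elevator $N$ already holds excess. From then on $X>0$ until the end of sweep $N$.

So for $j<N$, sweep $j$ ends in state $P_{j+1}$. The last FinalPush of sweep $N$ saturates and deletes the four end edges.

At the end of Part I, the node $z_{N+2}$ is a childless root with label $\ell$ and excess $M$. All other chain nodes have label $\ell+1$. The path $z_1,\dots,z_N$ is in $T$ and is rooted at $z_N$, with
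$$r(z_i,z_{i+1})=i\lambda\qquad(1\le i<N).\tag{3}$$
The left elevators are primed at level $\ell+2$, and the left ramp is drained at level $\ell+2$.

*Part II: resetting the right hill.* All neighbors of $z_{N+2}$ have label $\ell+1$, so it is relabeled twice. In phase $\ell+2$ it saturates the foot edges of the right ramp, whose total capacity is $W+\rho<M$. It then merges into $z_{N+1}$ with the remaining $M-W-\rho$ units.

Phase $\ell+1$ relabels layer 1 of the right ramp. It also relabels $z_{N+1}$, whose only child has label $\ell+2$. Phase $\ell+2$ relabels layer 1 again, and $z_{N+1}$ merges into $z_N$. Both arcs from $z_{N+2}$ to $z_N$ keep residual capacity $W+\rho>\rho$.

The tops of the right elevators have label $\ell+1+H$. Thus Lemma 3.1 applies to the right ramp, with $k=\ell+1$ and $h=H$. Its last phase leaves the ramp primed at level $\ell+3$ and gives $\lambda$ units to the top of each right elevator.

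The FinalPush of that phase sends these units down the elevators. It saturates and deletes all their edges, so they are drained at level $\ell+1$. It also sends $i\lambda$ units on $(z_i,z_{i+1})$ for $1\le i<N$. By (3), these edges are saturated and deleted too.

Now $z_N$ holds all $M$ units. The two edges from $z_{N+2}$ to $z_N$ have carried $M-W$ units to the left, so each has residual capacity $W$ in that direction. All other chain edges have their whole capacity residual to the left. This is the mirror image of the checkpoint, at level $\ell+1$. Part II does not touch the left hill, which completes the proof of (i). ■

The next lemma is proved in the Appendix.

**Lemma 3.4** *Let $n\ge 2\nu+N+H+8$. The core can be extended to a network with $n$ nodes by adding at most $2n$ arcs, with integer supplies and capacities of size $O(M+n)$. The graph and its lists do not depend on $\theta$. From the standard initialization, a sequence of plain phases reaches a checkpoint at level 1. After that, no node outside the core is active, and no arc leaving the core is admissible.*

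The core has more than $12(H+1)$ nodes. By Lemmas 3.3 and 3.4, the algorithm therefore completes at least $n-H-3\ge n/2$ passes.

## 4 An $\Omega(n^3)$ bound on sparse networks – the DFS algorithm

**Theorem 4.1** *For every $n\ge66$ there is a network with $n$ nodes, at most $4n$ arcs, fixed arc lists, and integer data of size $O(n)$, on which the DFS algorithm makes $\Omega(n^3)$ pushes on neutral arcs.*

**Proof:** Take $\lambda=1$, $Q=0$, $D=2$ and $B=\lfloor n/12\rfloor$, so that $N\le n/6$. Then $H=1$ and $\nu=2N+1$. The condition of Lemma 3.4 is $n\ge5N+11$, which holds. The core has $7N+5$ edges, so the network has at most $7N+5+2n\le4n$ arcs. Also $M=O(n)$.

The DFS algorithm performs the pushes of FinalPush one arc at a time. By Lemma 3.3(ii), each pass contains at least $\sum_{j=1}^N(j+2)>N^2/2$ pushes on neutral arcs. There are at least $n/2$ passes, so the total exceeds $nN^2/4=\Omega(n^3)$. ■

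With the upper bound of [9], the worst-case time of the DFS algorithm on networks with at most $m$ arcs is $\Theta(n^3)$ for every $m\ge4n$. Highest label push-relabel takes $O(n^2\sqrt m)$ time on every network [4], so on these examples it is faster by a factor $\Omega(\sqrt n)$.

The example shows why the analysis of [4, 5] does not carry over. In push-relabel, every push moves excess to a lower label. Here a typical unit crosses $\Theta(n)$ arcs at one label, and only $O(1)$ relabels are needed to release the next unit. Postponing pushes to the end of a phase saves nothing, because successive units travel in different phases.

## 5 An $\Omega(nm\log(n^2/m))$ bound – the DT algorithm

Dynamic trees perform many pushes at once, so counting pushes gives no bound for the DT algorithm. We count instead the comparisons needed to find the mergers.

### 5.1 The model

A *comparison-based program* has any number of real registers, some of which hold the supplies and capacities. It also has a *discrete memory*, which holds everything else that can change: the program counter, labels, pointers, flags and counters. The graph and its lists are read-only and are not counted.

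The discrete memory determines the next instruction, including the registers it uses and any output it writes. Arbitrary arithmetic on real registers is allowed. Real registers affect the discrete memory only through two-way branches, which we call *comparisons*. The program *uses $S$ bits* if, for the given graph, its discrete memory has at most $2^S$ states.

The program *follows the phases* if it names the merger arcs of the DFS algorithm on a write-only output, phase after phase, in any order within a phase. It need not store flows, excesses or the forest in any particular form.

### 5.2 A tradeoff between comparisons and memory

**Theorem 5.1** *There is a constant $\gamma>0$ with the following property. For $4n\le m\le n^2/63$ there is a graph with $n$ nodes, at most $m$ arcs and fixed arc lists, on which every comparison-based program that follows the phases and uses $S$ bits makes at least*
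$$\frac n4\left(\gamma\, m\log\frac{n^2}{m}-S-2\right)$$
*comparisons for some integer supplies and capacities of size $O(m)$.*

**Proof:** Take
$$D=\left\lfloor \frac m{2n}\right\rfloor,\qquad B=Q=\left\lfloor\sqrt{\frac n{14D}}\right\rfloor,\qquad \lambda=N=DB .$$
Then $D\ge2$ and $B\ge3$. We have $\nu\le5DB^2+4DB$, so
$$2\nu+N+H+8\le14DB^2\le n,$$
and Lemma 3.4 applies.

A hill has $N(H+1)+N\lambda+\lambda+2\lambda QD\le\frac92D^2B^2$ edges, and the chain has $N+3\le D^2B^2$. The network therefore has at most $10D^2B^2+2n\le m$ arcs. Its data have size $O(m)$.

There are $2^\eta$ arrays $\theta$, where
$$\eta=\lambda Q(D-1)\log(B-1)=D(D-1)B^2\log(B-1).$$
Since $D^2B^2=\Theta(m)$, $B=\Theta(n/\sqrt m)$ and $B\ge3$, we have $\eta\ge\gamma m\log(n^2/m)$ for an absolute constant $\gamma>0$.

Fix a pass. Its *segment* in a run of the program starts just after the last merger preceding the pass is named. It ends when the last merger of the pass is named.

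**Claim 5.1** *The state of the discrete memory at the start of the segment, together with the sequence of outcomes of the comparisons in the segment, determines $\theta$.*

**Proof:** Suppose $\theta$ and $\theta'$ give the same state and the same sequence of outcomes. The two runs then execute the same instructions until one of the segments ends. Hence one list of named arcs is a prefix of the other.

Consider the hill that is swept in this pass, and fix $(p,g,c)$ with $1\le c<D$. By Lemmas 3.2(iii) and 3.3(i), the first arc of route $(p,g,c+1)$ occurs exactly once in each list. In the list for $\theta$, the number of crest arcs of this hill that precede it is
$$\lambda\,(cB+\theta(p,g,c)+1).$$
The corresponding formula holds for $\theta'$. The two lists agree up to this arc, so $\theta(p,g,c)=\theta'(p,g,c)$. ■

Let $k=\lfloor\eta-S\rfloor-1$. If $k\le0$ the theorem is trivial. Otherwise there are fewer than $2^k$ outcome sequences of length less than $k$. By the claim, fewer than $2^{S+k}\le2^{\eta-1}$ arrays give a segment with fewer than $k$ comparisons.

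The average number of comparisons in the segment, over all $\theta$, is therefore at least $k/2\ge(\eta-S-2)/2$. There are at least $n/2$ passes, and their segments are disjoint. Summing the averages shows that some $\theta$ requires at least $n(\eta-S-2)/4$ comparisons. ■

### 5.3 Consequences for dynamic trees

**Theorem 5.2** *For every constant $a$ there is a constant $C$ such that the following holds for $n\ge C^2$ and $Cn\le m\le n^2/2$. Every comparison-based program that follows the phases and uses at most $a(n\log n+m)$ bits takes $\Omega(nm\log(n^2/m))$ time on some network with $n$ nodes and at most $m$ arcs. In particular, this holds for the DT algorithm.*

**Proof:** Choose an integer $C\ge63$ with $\gamma C\ge16a$ and $\gamma\log C\ge8a$. Suppose first that $m\le n^2/C$. The function $m\log(n^2/m)$ is increasing in this range, so it is at least $Cn\log(n/C)\ge\frac C2n\log n$. It is also at least $m\log C$. Hence
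$$\gamma m\log(n^2/m)\ge4a(n\log n+m)\ge4S,$$
and Theorem 5.1 gives the bound.

For larger $m$, use the network for $\lfloor n^2/C\rfloor$ arcs. It requires $\Omega(n^3)$ comparisons, and $nm\log(n^2/m)\le n^3$.

The DT algorithm only adds, subtracts and compares flow quantities, and it can name each merger arc when it uses it. Its discrete data, including the dynamic trees, consist of $O(1)$ pointers, labels and counters per node. (Its arrays indexed by a label $d$ concern only the nodes whose current label is $d$, so one entry per node is live.) Thus it uses $O(n\log n)$ bits. ■

The theorem holds for every size limit on the dynamic trees and for every way of balancing them. It also holds if they are replaced by any other comparison-based structure with $O(n)$ words.

The same networks settle a point in the description of the DT algorithm. The text of [9, Section 5] asks that each dynamic tree contain nodes of one label only, whereas the operation *combine* defined there links trees regardless of labels. Theorem 5.2 applies under either reading.

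The upper bound, however, needs the second reading. By Lemma 3.2(ii), each pass makes $N\lambda H=\Theta(n\sqrt m)$ pushes on ramp edges, and none of these edges is neutral. If dynamic trees were confined to one label, each of these pushes would be a separate operation, for a total time of $\Omega(n^2\sqrt m)$.

## 6 Conclusions

Both running time bounds of [9] are attained. The DFS algorithm is cubic even on sparse networks, and pushes on neutral arcs account for this cost. This does not contradict the conjecture that such pushes help in practice, but it shows that they carry a polynomial price in the worst case. For $m\ge Cn$, the factor $\log(n^2/m)$ cannot be removed by a comparison-based data structure with $O(n\log n+m)$ bits of discrete memory that follows the same phases.

We do not prove the second bound for unrestricted memory. On our networks, $O(m\log(n^2/m))$ bits are enough to record $\theta$ and replay each pass, so a stronger result would need a different family. The bound also does not cover programs that use integer capacities as addresses. Finally, both examples use excess that cannot reach the sink, and both use the rule that saturated forest arcs are deleted at once. Variants with global relabeling, or with a different deletion rule, need a separate analysis.

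## Appendix: Reaching the first checkpoint

We prove Lemma 3.4.

### A.1 The extended network

The core has $2\nu+N+4$ nodes. Add two nodes $y$ and $\tau$, and a *ladder* $s_0=t,s_1,\dots,s_K$. Choose $K$ so that there are $n$ nodes in all. The hypothesis gives $K\ge H+1$.

Orient the core according to the checkpoint at level 1. Chain edges point from left to right. Edges of primed slopes point down, and edges of drained slopes point up. Crest edges point in the direction in which they are residual. Add an arc $(y,z_1)$ of capacity $W$.

Define a *target state* on the core and $y$. It is the checkpoint at level 1 with three changes:

- $z_0$ is a root with label 1 and excess $M-W$, and $(z_0,z_1)$ has no flow;
- $z_1$ has no excess;
- $y$ is a root with label 1 and excess $W+1$, and $(y,z_1)$ has no flow.

Denote its labels, excesses and forest by $d^*$, $e^*$ and $T^*$. The labels are at most $H+2$. They differ by at most 1 across every arc, and they drop by exactly 1 from child to parent. The only nonzero flows are $\sigma(f)$ on each anchor $f$ of a primed slope and $M-W$ on $(z_{-1},z_0)$. Set $d^*(s_i)=i$ and $d^*(\tau)=n$.

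Give $z_{-1}$ supply $M-W-\rho>0$. Give every other node except $t$ and $\tau$ supply 1. The target flow on an arc of $T^*$ is then the total supply of the subtree hanging from it.

For each root $v$ of $T^*$, let $b^*(v)$ be the total supply of its branch, and add two arcs:

- a *drain* $(v,s_{d^*(v)-1})$ of capacity $b^*(v)+1$, placed first in the list of $v$;
- an arc $(\tau,v)$ of capacity $e^*(v)+1$.

The supply of $\tau$ is one more than the total capacity of its arcs. Finally, add the arcs $(s_i,s_{i-1})$, each with capacity one more than the total supply of the network.

We have added at most $2n$ arcs, and all data have size $O(M+n)$. Every node has a directed path to $t$. The added arcs do not depend on $\theta$.

### A.2 The first phases

The execution begins with phases $1,2,\dots,n-1$. We show by induction that, at the start of phase $i$:

- every node with $d^*(v)<i$ has label $d^*(v)$;
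- every other node is a childless active root of label $i$ that has received no flow.

This holds for $i=1$. In phase $i$ there are three cases.

1. Suppose $v\ne\tau$ and $d^*(v)>i$. The residual arcs of $v$ are its original outgoing arcs. Their heads have $d^*\ge i$, so none is admissible. Thus $v$ is relabeled.
2. Suppose $d^*(v)=i$. The first admissible arc of $v$ is its drain, its ladder arc, or the arc to its parent in $T^*$. The capacity of this arc exceeds $b(v)$, so $v$ merges along it.
3. The node $\tau$ saturates its arcs to the nodes with $d^*=i-1$. It keeps positive excess and is relabeled.

The phase is plain, and flow enters only nodes of label below $i$. This completes the induction.

During these phases no ladder arc is saturated. An arc of $T^*$ carries in total the supply of its subtree, which is its target flow and is less than its capacity. So these arcs stay in the forest.

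A root $v$ of $T^*$ collects $b^*(v)+e^*(v)+1$ units in all, including its own supply. Its drain is therefore saturated in some FinalPush and deleted, and $v$ ends with excess $e^*(v)$. After phase $n-1$, the node $\tau$ has label $n$ and the target state has been reached.

The only active nodes are now $z_0$ and $y$, both of label 1. Their drains are saturated and they have no children of label 1, so phase 1 relabels both. In phase 2, the node $z_0$ merges into $z_1$ with $M-W$ units. In the same phase, $y$ saturates $(y,z_1)$ and keeps one unit. The only residual arc out of $y$ then leads to $\tau$, so $y$ is relabeled until its label is $n$.

The core is now at the checkpoint at level 1. All drains are saturated, so the ladder receives no more flow. Every residual arc leaving the core leads to $y$ or $\tau$. These nodes have label $n$, so such an arc is never admissible. This proves Lemma 3.4. ■
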